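# Universal Pooling Design and Entropy Bounds for Group Testing with Trellis Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless Group Testing (GT) on $N$ items when the prior is an arbitrary trellis with $W$ states, possibly hidden and time-varying. Suppose that the number of defectives is at most $K$, both in expectation and with high probability, and that the self-information of the defective set concentrates at its entropy $H$. For every fixed $\varepsilon>0$ and fixed error probability, we give a random non-adaptive design that achieves exact recovery with
$$(1+\varepsilon)\Big(H+K\log_2 W+\frac{K\log_2 K}{\ln 2}\Big)+O(K)$$
tests. The decoding time is polynomial in the number of tests. Hence the entropy bound is attained non-adaptively whenever $K\log(2KW)=o(H)$. The $K\log K$ term disappears for partial recovery, and becomes $O(K\log\log 4K)$ with a second round of tests. The design and decoder use only upper bounds on the marginals, and never the transition probabilities. After reordering the items, the same bounds hold with $W=O(\log N)$ for graphical models of bounded treewidth and bounded alphabet. Finally, we show that the requirement $K\log W=o(H)$ cannot be relaxed to $K\log W\le cH$ for any constant $c>0$.

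## I. Introduction

Group Testing (GT) identifies a few defective items among $N$ by testing pools, each of which reports whether it contains a defective [1], [2]. A test returns one bit, so the entropy of the defective set is the basic lower bound on the number of tests. In non-adaptive GT, all pools are fixed in advance. For a uniformly random set of $K=\lceil N^\theta\rceil$ defectives, $0<\theta<1$, Coja-Oghlan et al. [3] proved that the non-adaptive threshold is
$$K\max\{\log(N/K),\ \log K/\ln 2\}.\tag{1}$$
Here and below, $\log$ has base 2.

Correlations can lower the entropy far below $K\log(N/K)$. Adaptive algorithms exploit this kind of prior information for independent non-identical items [5], [6] and for general correlations [7]. Non-adaptive results include approximate-recovery bounds for model-based priors [8] and an $O(K\log(N/K))$ guarantee for clustered infections [9].

Two works are closest to ours. Portnoy, Solomon and Cohen [4] proposed that one recovery architecture should serve every prior represented by a trellis. Their List Viterbi decoder matches Maximum A Posteriori (MAP) decoding in simulations. Their sufficiency bound concerns MAP decoding of a Bernoulli design with $K=O(1)$, and they leave open the design of matrices that exploit the prior. Ravi and Shomorony [10] came within a factor $1/\ln2$ of the entropy for a stationary two-state chain with constant mean burst length and $\Theta(\log N)$ defectives. They ask about higher-order chains, graphical models and denser regimes.

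In this work, we determine when a bound on the number of trellis states guarantees that the entropy is achievable. Assume that $K$ bounds the number of defectives in expectation and with high probability, and that the self-information concentrates at $H\to\infty$. For fixed $\varepsilon$ and fixed error probability, $(1+\varepsilon)H$ tests and polynomial-time decoding give the following for every $W$-state trellis:

- non-adaptive exact recovery, if $K\log(2KW)=o(H)$;
- exact recovery in two rounds, if $K\log(W\log 4K)=o(H)$;
- non-adaptive partial recovery, if $K\log(2W)=o(H)$.

These follow from a finite-length bound that needs no concentration, stationarity or mixing (Theorem 3). The transition probabilities need not be known. For stationary priors, the design depends only on $N$, $K$, the number of tests and the accuracy parameters. Conversely, there are trellis priors for which $K\log W$ is an arbitrarily small constant fraction of $H$ and the entropy is not achievable non-adaptively (Theorem 4).

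The proof has two parts. First, we recover any fixed set from about as many tests as it takes bits to write down the gaps between its elements (Theorem 1). Second, we prove a rank inequality showing that a $W$-state prior can improve on this gap code by only about $\log W+O(1)$ bits per defective (Theorem 2).

Several ingredients are borrowed. Hashing prefixes into tests appears in concurrent codes [14] and in non-adaptive splitting [11]–[13], which also ends with item-specific tests. Error-tolerant tree search goes back to sequential decoding [16] and was used for noisy GT in [15]. Concatenated designs appear in [17], [18]. Our inner code is the design of [19], analyzed by a first-moment argument in the spirit of [20]. The relation between gap codes and shifted tries comes from [21]. We also use the classical fact that a normalized joint distribution has singular values at most one [22].

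Section II states the model. Section III presents the design and its guarantee for individual sets. Section IV derives the entropy bounds, Section V proves the converse, and Section VI concludes.

## II. Problem Formulation

The items are $[N]=\{1,\dots,N\}$. The defective set is $\mathcal K=\{x_1<\dots<x_{|\mathcal K|}\}$, with indicator vector $(U_1,\dots,U_N)$. A testing matrix $\mathbf X\in\{0,1\}^{T\times N}$, drawn independently of $\mathcal K$, gives the outcomes $Y_i=\bigvee_{j\in\mathcal K}\mathbf X_{ij}$.

*Exact recovery* means $\hat{\mathcal K}=\mathcal K$. *Partial recovery* with accuracy $\delta$ means $|\hat{\mathcal K}\triangle\mathcal K|\le\delta K$. In a *two-round* scheme, the second matrix may depend on the outcomes of the first. Decoding time is measured with unit-cost access to the tables that define the design.

The designer is given an integer $K\ge1$ and weights $\mu_i\in(0,1]$ with $\sum_{i=1}^N\mu_i\le K$. A prior $P$ is *dominated* by $\mu$ if $\Pr(i\in\mathcal K)\le\mu_i$ for all $i$. If $\mathbb E|\mathcal K|\le K$, the marginals themselves can serve as weights, after deleting items of marginal zero. The *equal weights* $\mu_i=K/N$ dominate every stationary prior with $\mathbb E|\mathcal K|\le K\le N$.

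A *trellis prior with $W$ states* has states $S_0,\dots,S_N$, each taking at most $W$ values. Given the past, the law of $(U_i,S_i)$ depends only on $i$ and $S_{i-1}$. The order-$\tau$ Markov priors of [4] have $W=2^\tau$. The self-information is $I(\mathcal K)=\log(1/P(\mathcal K))$, and $H=\mathbb E\,I(\mathcal K)$. We write $H_2$ for the binary entropy function.

Put $x_0=0$ and $\mu_0=1$. The *gap lengths* of $\mathcal K$ are
$$\lambda_j=\log\frac{\mu_{x_{j-1}}+\mu_{x_{j-1}+1}+\dots+\mu_{x_j}}{\mu_{x_j}},\qquad \Lambda(\mathcal K)=\sum_j\lambda_j .$$
For equal weights and $j\ge2$, this is $\lambda_j=\log(x_j-x_{j-1}+1)$. Finally, let $h^*=\log K/\ln 2$.

## III. Main Results

This section involves no prior. Each item is mapped to a path in a tree, so that nearby items share most of their paths. The number of tests needed is then governed by the size of the union of the defectives' paths.

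### A. Pool-Testing Algorithm

Fix $\varepsilon\in(0,1/20]$ and $\delta\in(0,1)$. We choose constants in the following order:

1. $\eta\in(0,\delta/20]$ with $\eta^\varepsilon\le1/4$;
2. an integer $b\ge2/\varepsilon$, and then an integer $k$, both large enough for Lemma 1;
3. a large integer $\rho_0$, and then a large $C_0$.

They depend only on $\varepsilon$ and $\delta$. We assume $T\ge C_0K$. The design has one more parameter, $h\in[0,b\log T]$, which is set according to the recovery criterion.

#### 1) Testing Matrix and Pooling

*Blocks.* Let
$$\beta=\lceil(1+3\varepsilon)b\rceil+1,\qquad w=\lceil(1+5\varepsilon)b\ln2\rceil,\qquad t=\lceil kw/\ln2\rceil .$$
For large $b$ we have $(1+5\varepsilon)kb\le t\le(1+6\varepsilon)kb$. Form $Q=\lfloor T/t\rfloor$ blocks, each with $t$ tests and $k2^\beta$ *symbols*. Each symbol uses $w$ tests of its block, drawn independently and uniformly with replacement. Put $M=(1-\varepsilon)kQ$.

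*Paths.* Draw $\xi$ uniformly from $[0,1)$, and place item $i$ at $a_i=\xi+\mu_1+\dots+\mu_i$. The nodes of depth $d\ge0$ are the intervals $[u2^{-bd},(u+1)2^{-bd})\subseteq[0,K+1)$ with $u$ an integer. They form a $2^b$-ary forest with $K+1$ roots. Item $i$ is *attached* to the node that contains $a_i$ at depth
$$d_i=\big\lceil(\log(1/\mu_i)-h)^+/b\big\rceil .$$
Items attached to a node of length $\ell$ have weight at least $\ell2^{-h}$, so their positions are at least that far apart. Thus at most $2^{h+1}$ items are attached to any node.

The *stem* of $i$ consists of the nodes of depths $1,\dots,d_i$ that contain $a_i$. Its *tail* consists of
$$\rho=\big\lceil(h+\log(T/K))/b\big\rceil+\rho_0$$
new nodes that belong to $i$ alone. The *path* of $i$ is its stem followed by its tail. Non-root nodes on no path are deleted.

*Pooling.* Each non-root node receives an independent uniform symbol among all $Qk2^\beta$ symbols. Item $i$ joins every test used by the symbol of a node on its path.

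#### 2) Recovery Process

A symbol is *covered* if all its tests are positive. Stage 1 labels each symbol *lit* or *dark*, and a node inherits the label of its symbol. A *run* is a sequence of consecutive nodes of a path. The *excess* of a run of $n$ nodes is its number of dark nodes minus $\varepsilon n$.

> **Algorithm 1: Recovery**
>
> **Stage 1: Block decoding.** In each block:
> 1. Select all covered symbols, if there are at most $k$ of them.
> 2. Also select a smallest set of at most $k$ symbols whose tests are exactly the positive tests, if such a set exists.
> 3. Pad the selection to exactly $2k$ symbols. These are lit, and the rest are dark. Ties and padding follow a fixed rule.
>
> **Stage 2: Tree decoding.**
>
> 4. Search downward from the roots. Discard a node and its subtree if some run ending at it has excess above $\log T$. Give up if more than $T^{2b+2}$ nodes survive. Let $\mathcal L$ be the set of items attached to surviving nodes.
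> 5. Let $\mathcal K'$ consist of the items of $\mathcal L$ for which every final run of the path of length at least $\rho$ has excess at most $0$.
> 6. For non-adaptive exact recovery, output each $y\in\mathcal L$ with at least $\rho/(2b)$ tail nodes whose symbol uses a positive test containing no item of $\mathcal K'\setminus\{y\}$.

Stage 1 is an exhaustive search in blocks of constant size, so it takes $O(T)$ time. Stage 2 takes $T^{O(b)}$ time, by the cap in step 4 and the bound $2^h\le T^b$.

### B. Analytical Results

**Theorem 1 (individual sets).** *For all $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ with the following property. Given $N,K,\mu,T$, there are three randomized schemes, each with at most $T$ tests and decoding time $O(T^C)$. For every fixed $\mathcal K$ with $|\mathcal K|\le K$, each scheme succeeds with probability at least $1-\delta$ under its stated condition.*

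*(a) Non-adaptive partial recovery with accuracy $\delta$:* $\;T\ge(1+\varepsilon)\Lambda(\mathcal K)+CK$.

*(b) Non-adaptive exact recovery:* $\;T\ge(1+\varepsilon)(\Lambda(\mathcal K)+Kh^*)+CK$. *For equal weights, it suffices that* $T\ge(1+\varepsilon)\sum_j\max\{\lambda_j,h^*\}+CK$.

*(c) Two-round exact recovery:* $\;T\ge(1+\varepsilon)\Lambda(\mathcal K)+CK\log\log 4K$.

Call a non-root node *true* if it lies on the path of a defective, and *false* otherwise. Let $m$ be the number of true nodes. The positive tests are exactly those used by the $m$ independent uniform symbols of the true nodes. The proof of Theorem 1 uses four lemmas.

**Lemma 1.** *If $b$ is large enough, and then $k$ is large enough, the following holds whenever $m\le M$. Each true node is dark with probability at most $\eta^2$, and the expected fraction of covered symbols is at most $\eta^22^{-b\ln2}$.*

The proof is in Appendix A. Next, define
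$$c_1=\max\{\lambda_1,h\},\qquad c_j=\max\big\{\lambda_j,\ h+(\log(\mu_{x_{j-1}}/\mu_{x_j}))^+\big\}\quad(j\ge2).$$
Always $c_j\le\lambda_j+h$. For equal weights, $c_j=\max\{\lambda_j,h\}$.

**Lemma 2.** *If $|\mathcal K|\le K$ and $(1-8\varepsilon)T\ge\sum_jc_j+C_0K$, then $m\le M$ with probability at least $1-\eta$ over $\xi$.*

*Proof.* Let $n_1=d_{x_1}$. For $j\ge2$, let $n_j$ count the nodes of the stem of $x_j$ that are not in the stem of $x_{j-1}$. Then $m\le\sum_j(n_j+\rho)$. Since $\lambda_1\ge\log(1/\mu_{x_1})$, we have $bn_1\le c_1-h+b$.

For $j\ge2$, put $g=\mu_{x_{j-1}}+\dots+\mu_{x_j}$. Let $D$ be the number of depths $d\ge1$ at which $a_{x_{j-1}}$ and $a_{x_j}$ lie in the same interval. Then
$$n_j=\max\{0,\ d_{x_j}-d_{x_{j-1}},\ d_{x_j}-D\}.$$
Put $e_j=(b^{-1}\log(1/g)-D)^+$. The definition of the depths gives
$$b(d_{x_j}-d_{x_{j-1}})\le(\log(\mu_{x_{j-1}}/\mu_{x_j}))^++b .$$
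If $d_{x_j}>0$, it also gives $b(d_{x_j}-D)\le\lambda_j-h+b+be_j$. Hence $bn_j\le c_j-h+b(1+e_j)$ in all cases.

The random shift separates the two positions at depth $d$ with probability at most $2^{bd}g$. Therefore
$$\mathbb Ee_j\le1+\sum_{1\le d\le b^{-1}\log(1/g)}2^{bd}g\le3 .$$
By Markov's inequality, $\sum_je_j\le3K/\eta$ with probability at least $1-\eta$. On this event,
$$bm\le\sum_jc_j+K\log(T/K)+bK(\rho_0+2+3/\eta).$$
Finally, $K\log(T/K)\le\varepsilon T+K\log(1/\varepsilon)$, while $bM\ge(1-7\varepsilon)T-kb$. A large $C_0$ therefore gives $m\le M$. ∎

**Lemma 3.** *Fix $\mathcal K$ and $\xi$ with $|\mathcal K|\le K$ and $m\le M$. With probability at least $1-6\eta$, the search does not give up and*
$$\mathcal K\subseteq\mathcal L,\qquad|\mathcal L|\le T^{4b},\qquad|\mathcal K'\triangle\mathcal K|\le10K2^{-\rho}/\eta .$$

**Lemma 4.** *If, in addition, $h=h^*$, then step 6 outputs $\mathcal K$ with probability at least $1-11\eta$.*

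The proofs are in Appendices B and C.

*Proof of Theorem 1.* It suffices to treat $\varepsilon\le1/20$ and to prove the theorem with $1+20\varepsilon$ in place of $1+\varepsilon$. Note that $(1+20\varepsilon)(1-9\varepsilon)\ge1$.

For (a), take $h=0$ and output $\mathcal K'$. Lemmas 2 and 3 apply, and $10\cdot2^{-\rho_0}/\eta\le\delta$ for large $\rho_0$. For (b), take $h=h^*$ and apply Lemmas 2 and 4.

For (c), use $T_1=T-C_1K$ tests in the first round, with $h=b\log\log T_1$ and an integer constant $C_1$ fixed below. We have
$$Kh\le bK\log\log4K+bK\log(T_1/K)\le\varepsilon T_1+O(K\log\log4K),$$
so Lemma 2 applies. Also $2^\rho\ge2^{\rho_0}\log T_1$. On the event of Lemma 3, $|\mathcal K'|\le2K$, and $\mathcal L\setminus\mathcal K'$ contains at most $d=\lfloor K/\log T_1\rfloor$ defectives.

In the second round, test the items of $\mathcal K'$ individually, giving up if there are more than $2K$. If $d=0$, nothing more is needed. Otherwise, also test $\lceil e(d+1)\ln(T_1^{4b}/\eta)\rceil$ pools, each containing each item of $\mathcal L\setminus\mathcal K'$ independently with probability $1/(d+1)$. Declare such an item defective if it lies in no negative pool.

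A pool is negative and contains a given non-defective item with probability at least $1/(e(d+1))$. So all non-defectives are cleared with probability at least $1-\eta$. The second round has $2K+O(d\log T_1)=O(K)$ tests, which fixes $C_1$. ∎

### C. Discussion

The constant $1/\ln2$ in Theorem 1(b) cannot be lowered. For equal weights, $\sum_j2^{\lambda_j}\le3N$, so concavity gives
$$\sum_j\max\{\lambda_j,h^*\}\le K\log(3N/K+2^{h^*})\le K\max\{\log(N/K),h^*\}+2K .$$
Thus, for $K=\lceil N^\theta\rceil$, no set of at most $K$ items costs more than (1) to first order. By [3, Theorem 1.1], any design with at most $1-\varepsilon$ times that many tests has vanishing success probability on a uniform $K$-set. The design therefore loses nothing to first order on unstructured sets, and it needs fewer tests on clustered ones whenever the sum in Theorem 1(b) is smaller.

The guarantee holds for each set over the randomness of the matrix. It is not a zero-error guarantee. The constants and the exponent of the decoding time are large, and we make no claim about practical population sizes.

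## IV. Entropy Bounds for GT with General Correlated Prior Statistics

We now compare the gap lengths with the self-information. Only one linear-algebraic property of the prior is used.

### A. Definitions and Notations

For $0\le z<N$, define a matrix with rows $A\subseteq[z]$ and columns $y>z$ by
$$\Gamma_z(A,y)=\Pr\big(\mathcal K\cap[z]=A,\ \text{and $y$ is the first defective after }z\big).$$
The *width* of the prior is $\max_z\operatorname{rank}\Gamma_z$.

**Proposition 1.** *(i) A trellis prior with $W$ states has width at most $W$.*

*(ii) Suppose that a distribution factorizes over the cliques of a graph of treewidth $\omega$, that each variable takes at most $v$ values, and that each $U_i$ is a function of one variable. If $N\ge2$, the items can be ordered, without knowing the factors, so that the width is at most $v^{\omega+1}\log N$.*

*Proof.* (i) Given $S_z$, the vectors $(U_i)_{i\le z}$ and $(U_i)_{i>z}$ are independent. Hence $\Gamma_z$ is a sum of at most $W$ matrices of rank at most one.

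(ii) Take a rooted tree decomposition with bags of size at most $\omega+1$. For each item, add a leaf that copies a bag containing its variable. Duplicate bags until every vertex has at most two children. Given the variables in the bag of a vertex, the items below that vertex are independent of the other items.

Order the items depth-first, always visiting first the child with fewer items. For $z\ge1$, the items after $z$ are partitioned among the subtrees of certain second children, one for each time the route to $z$ enters a first child. The number of items at least halves each time, so there are at most $\log N$ such subtrees.

For $y$ in one of them, the event defining $\Gamma_z(A,y)$ is an intersection of two events. One depends on $A$ and concerns items outside the subtree. The other depends on $y$ and concerns items inside it. These columns thus have rank at most $v^{\omega+1}$. Summing over the subtrees proves the bound for $z\ge 1$, and $\Gamma_0$ has only one row. ∎

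Put $\max\emptyset=0$, and let $p(A)=\Pr(\mathcal K\cap[\max A]=A)$. This is the probability that the first $|A|$ defectives form $A$. The *surprisal* of the $j$-th defective is
$$\iota_j=\log\frac{p(\{x_1,\dots,x_{j-1}\})}{p(\{x_1,\dots,x_j\})}.$$
By telescoping, $\sum_j\iota_j=\log(1/p(\mathcal K))\le I(\mathcal K)$.

### B. The Gap Inequality

**Theorem 2.** *If a prior has width at most $W$, where $W\ge1$, and is dominated by $\mu$, then*
$$\mathbb E\sum_j2^{\lambda_j-\iota_j}\le(2K+1)W.\tag{2}$$
*Consequently, for $\delta\in(0,1)$, with probability at least $1-\delta$ either $|\mathcal K|>K$ or*
$$\sum_j(\lambda_j-\iota_j)^+\le K\log(4W/\delta).\tag{3}$$

*Proof.* Omit the sets $A$ with $p(A)=0$. Row $A$ of $\Gamma_z$ sums to at most $p(A)$, and column $y$ sums to at most $\mu_y$. For real vectors $f,g$, the Cauchy–Schwarz inequality gives
$$\sum_{A,y}\frac{\Gamma_z(A,y)f_Ag_y}{\sqrt{p(A)\mu_y}}\le\Big(\sum_{A,y}\frac{\Gamma_z(A,y)f_A^2}{p(A)}\Big)^{1/2}\Big(\sum_{A,y}\frac{\Gamma_z(A,y)g_y^2}{\mu_y}\Big)^{1/2}\le\|f\|\,\|g\| .$$
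The normalized matrix therefore has at most $W$ nonzero singular values, each at most one. Its squared Frobenius norm satisfies
$$\sum_{A\subseteq[z],\ y>z}\frac{\Gamma_z(A,y)^2}{p(A)\mu_y}\le W.\tag{4}$$

Summing over the possible initial segments of $\mathcal K$ gives
$$\mathbb E\sum_j2^{\lambda_j-\iota_j}=\sum_A\ \sum_{y>\max A}\frac{p(A\cup\{y\})^2}{p(A)\mu_y}\sum_{z=\max A}^{y}\mu_z .$$
The innermost sum is at most $\sum_{z=\max A}^{y-1}(\mu_z+\mu_{z+1})$. For every $z$ in this last range, $p(A\cup\{y\})=\Gamma_z(A,y)$. Exchanging the sums and applying (4) bounds the expectation by
$$W\sum_{z=0}^{N-1}(\mu_z+\mu_{z+1})\le(2K+1)W .$$

For the consequence, put $R_j=2^{\lambda_j-\iota_j}$. Markov's inequality gives $\sum_jR_j\le3KW/\delta$ with probability at least $1-\delta$. If $|\mathcal K|\le K$, pad the sequence $(R_j)$ with zeros to length $K$. By concavity,
$$\sum_j(\lambda_j-\iota_j)^+\le\sum_j\log(1+R_j)\le K\log(1+3W/\delta),$$
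which gives (3). ∎

### C. Sufficiency Bound

**Theorem 3.** *For all $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ with the following property. Given $N,K,\mu,T$, there are three randomized schemes with at most $T$ tests and decoding time $O(T^C)$. For every $W\ge1$ and every prior of width at most $W$ dominated by $\mu$, each scheme fails with probability at most*
$$\delta+\Pr(|\mathcal K|>K)+\Pr\big((1+\varepsilon)(J+K\log W)+CK>T\big),$$
*where $J$ is as follows.*

*(a) Non-adaptive partial recovery with accuracy $\delta$:* $\;J=I(\mathcal K)$.

*(b) Non-adaptive exact recovery:* $\;J=I(\mathcal K)+Kh^*$. *For equal weights, one may take* $J=\sum_j\max\{\iota_j,h^*\}$.

*(c) Two-round exact recovery:* $\;J=I(\mathcal K)+CK\log\log4K$.

*Proof.* Apply Theorems 1 and 2 with $\delta/2$. On the event (3),
$$\Lambda(\mathcal K)\le I(\mathcal K)+K\log(8W/\delta),$$
$$\sum_j\max\{\lambda_j,h^*\}\le\sum_j\max\{\iota_j,h^*\}+K\log(8W/\delta).$$
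Absorb the term $K\log(8/\delta)$ into $CK$, and average over $\mathcal K$. ∎

The schemes depend on neither $W$ nor the transition probabilities.

**Corollary 1.** *Consider a sequence of priors as in Theorem 3, with $\Pr(|\mathcal K|>K)\to0$, $H\to\infty$, and $I(\mathcal K)/H\to1$ in probability. Fix $\varepsilon,\delta\in(0,1)$. Eventually, $(1+\varepsilon)H$ tests and decoding time polynomial in $H$ give the following with probability at least $1-\delta$:*

*(a) non-adaptive partial recovery with accuracy $\delta$, if $K\log(2W)=o(H)$;*

*(b) non-adaptive exact recovery, if $K\log(2KW)=o(H)$;*

*(c) two-round exact recovery, if $K\log(W\log4K)=o(H)$.*

*With at most $(1-\varepsilon)H$ tests, the probability of exact recovery tends to zero for every scheme, adaptive or not.*

*Proof.* Achievability follows from Theorem 3 with $\varepsilon/2$ and $\delta/2$. The converse is the usual counting argument. Once its randomness is fixed, a scheme with at most $T$ tests is correct on at most $2^T$ sets. Its success probability is therefore at most $\Pr(I(\mathcal K)\le T+u)+2^{-u}$. Take $u=\varepsilon H/2$. ∎

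### D. Gilbert–Elliott Calculations

As a simple example, consider the stationary two-state chain with transition probabilities $q$ from 0 to 1 and $s$ from 1 to 0. Fix $s\in(0,1)$, and let $q\to0$ and $\kappa=Nq\to\infty$.

The sojourn times are independent and geometric. So, with high probability, there are $(1+o(1))\kappa$ bursts and $(1+o(1))\kappa/s$ defectives. Each burst start contributes $\log(1/q)$ to $I(\mathcal K)$, and all other transitions contribute $O(\kappa)$ in total. Hence $I(\mathcal K)$ concentrates at $H=(1+o(1))\kappa\log(1/q)$.

Take $W=2$, $K=\lceil2\kappa/s\rceil$ and equal weights. Corollary 1(a) always applies. Part (c) applies when $\kappa\le N^\theta$ for a fixed $\theta<1$, and part (b) applies when $\kappa=N^{o(1)}$. The last case includes the regime of [10] and removes its factor $1/\ln2$.

## V. Converse for Wide Trellises

Some dependence on $W$ is unavoidable, even when the prior is fully known and computation is unlimited.

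**Theorem 4.** *Let $\ell$ be a sufficiently large integer. Fix integers $2\le a\le\ell^2/2$ and $r\ge1$, and put $K=r(\ell+2)$. There is a sequence of trellis priors with $W\to\infty$ states such that every possible defective set satisfies $|\mathcal K|\le K$ and $I(\mathcal K)=(ra+o(1))\log W$. Every non-adaptive scheme for these priors whose exact-recovery error tends to zero eventually uses*
$$T\ge H+\frac{K\log W}{4\log\ell}$$
*tests.*

*Proof.* Let $n\to\infty$, $L=n\lceil\log n\rceil$ and $\zeta=(\log n)^{-1/3}$. Form sets $B_1,\dots,B_L$, each from $\ell$ independent uniform elements of $[n]$. With probability tending to one, both of the following hold.

- For every $A\subseteq[n]$, at most a fraction $(1-|A|/n)^\ell+\zeta$ of the sets miss $A$. Indeed, Hoeffding's inequality bounds the total failure probability by $2^ne^{-2\zeta^2L}$.
- Every element lies in at most $6\ell\lceil\log n\rceil$ of the sets, by the Chernoff bound.

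Fix such sets. A *district* consists of a copy of $[n]$ followed by $n^{a-2}$ further items. Its defectives are $B_\sigma\cup\{x,y\}$. Here $\sigma\in[L]$, $x\in[n]$ and the further item $y$ are independent and uniform. The population consists of $r$ independent districts in succession.

A trellis need only remember the current $\sigma$ and whether $x$ and $y$ have been passed. So $W=4L$ states suffice, and $\log W=(1+o(1))\log n$. By the second property, each possible set in a district arises from $O(\log n)$ of the $Ln^{a-1}$ triples $(\sigma,x,y)$. This gives the claimed self-information.

We may assume that the scheme is deterministic. Write $\boldsymbol\sigma,\mathbf x,\mathbf y$ for the vectors of choices in all districts. Since $\Pr(x\in B_\sigma)\le\ell/n$, the pair $(\mathbf x,\mathbf y)$ can be recovered from $(Y,\boldsymbol\sigma)$ with error $o(1)$. Fano's inequality gives
$$H(Y\mid\boldsymbol\sigma)\ge(r(a-1)-o(1))\log n,\qquad H(Y\mid\boldsymbol\sigma,\mathbf y)\ge(r-o(1))\log n.\tag{5}$$

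Consider test $i$, and let $p$ be the probability that it contains some coordinate of $\mathbf x$. By the first property and independence of the districts, it misses all $r$ sets $B_\sigma$ with probability at most $(1-p)^\ell+o(1)$, uniformly in the test. Otherwise its outcome is determined by $\boldsymbol\sigma$. Hence, with $\nu=\ell/(3\log\ell)$,
$$H(Y_i\mid\boldsymbol\sigma)+\nu H(Y_i\mid\boldsymbol\sigma,\mathbf y)\le(1-p)^\ell\,(1+\nu H_2(p))+o(1).$$

The inequality $H_2(p)\le cp+\log(1+2^{-c})$ with $c=3\log\ell$ gives $\nu H_2(p)\le\ell p+\ell^{-2}$. Also $(1-p)^\ell(1+\ell p)\le1$. So the right-hand side above is at most $1+\ell^{-2}+o(1)$. Summing over the tests and using (5),
$$(1+\ell^{-2}+o(1))\,T\ge r(a-1+\nu-o(1))\log n .$$
Since $a-1+\nu\le\ell^2$, we get $T\ge r(a+\nu-2-o(1))\log n$. For large $\ell$ we have $\nu-2>(\ell+2)/(4\log\ell)$, which proves the theorem. ∎

In these examples $K$ is fixed, so $K\log K=o(H)$. Three choices of the parameters are informative.

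- With $a=\lfloor\ell^2/2\rfloor$, the limiting ratio $K\log W/H$ is arbitrarily small, yet $T/H$ stays bounded away from one. So Corollary 1(b) fails if $o(H)$ is replaced by $cH$, for any $c>0$.
- With $a=\ell+2$, $\ell$ fixed and $r$ arbitrary, the excess over $H$ is $\Omega(K\log W)$. This is the order of the term in Theorem 3.
- With $a=2$ and $r=1$, we get $T=\Omega(HK/\log K)$. For unrestricted priors, entropy does not determine the non-adaptive cost even up to a constant factor.

## VI. Conclusions and Future Work

For trellis priors with concentrated self-information and $K\log(2KW)=o(H)$, non-adaptive testing is as efficient, to first order, as data compression. The marginals and the order of the items suffice to design and decode the tests. The requirement $K\log W=o(H)$ is sharp for a statement about all trellis priors.

Two questions are not settled here. When $K\log K$ is comparable to $H$, our exact-recovery bound need not be optimal for a particular correlated prior. We also do not know the exact worst-case excess over $H$ as a function of $K\log W/H$. Noisy tests and smaller constants are further directions.

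## Appendix A: Block Decoding (Proof of Lemma 1)

Put $\alpha_0=\eta^2/40$. Choose a small $\zeta>0$ depending on $\varepsilon$ and $\eta$, and then a large $b$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $Q$ and $m$.

The number of true nodes in a block is binomial with mean at most $(1-\varepsilon)k$. By Chebyshev's inequality, it is at most $k$ with probability $1-o(1)$. The same holds for the block of a specified true node. We therefore condition on the set $A$ of symbols of true nodes in the block, with $|A|\le k$.

For $A'\subseteq A$, let $z(A')$ count the tests of the block used by no member of $A'$. Its mean is
$$t(1-1/t)^{w|A'|}=t\,(2^{-|A'|/k}+o(1)).$$
It depends on at most $kw\le t$ independent choices, each of which changes it by at most one. By the bounded-differences inequality, it deviates from its mean by more than $\zeta t$ with probability at most $2e^{-2\zeta^2t}$. This is at most $2e^{-2k}$ when $b\ge\zeta^{-2}$. A union bound over the $2^k$ subsets shows that, with probability $1-o(1)$,
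$$\big|z(A')/t-2^{-|A'|/k}\big|\le2\zeta\quad\text{for all }A'\subseteq A.\tag{6}$$

*Covered symbols.* A fixed symbol is the symbol of a true node with probability at most $2^{-\beta}$. Otherwise its tests are independent of the outcomes. By (6), its overall probability of being covered is at most
$$2^{-\beta}+(1/2+2\zeta)^w+o(1)\le2^{-b}+2^{-(1+4\varepsilon)b\ln2}+o(1),$$
provided $\zeta$ is small. This is at most $\eta^22^{-b\ln2}$ for large $b$ and then large $k$.

*Dark nodes when $|A|\le k/10$.* At most a fraction $|A|w/t<1/8$ of the tests are positive. The expected number of covered symbols outside $A$ is thus at most $k2^{\beta-3w}$, which is at most $k2^{-b}$ for large $b$. With probability at least $1-2^{1-b}$ there are at most $k/2$ of them, and then step 1 selects all of $A$.

*Dark nodes when $|A|>k/10$.* Step 2 selects a set $(A\setminus B)\cup B'$, where $B\subseteq A$, $B'\cap A=\emptyset$ and $|B'|\le|B|$. Condition on the tests of $A$, and assume (6). Fix such a pair $B,B'$ with $|B|=\alpha k$ and $\alpha\ge\alpha_0$. Put $z=z(A)$ and $z'=z(A\setminus B)$.

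Among the $z'$ tests unused by $A\setminus B$, the symbols of $B'$ must use exactly the $z'-z$ positive ones. By symmetry, all subsets of that size are equally likely to be the set used. So this event has probability at most $1/\binom{z'}{z}$.

We have $\log\binom{z'}z\ge z'H_2(z/z')-\log(t+1)$. The function $(u,v)\mapsto uH_2(v/u)$ is uniformly continuous on $0\le v\le u\le1$. For small $\zeta$, (6) therefore gives
$$z'H_2(z/z')\ge t\big(2^{\alpha-1}H_2(2^{-\alpha})-\varepsilon\alpha_0/4\big).$$

Moreover, $2^{\alpha-1}H_2(2^{-\alpha})\ge\alpha$. With $x=2^{-\alpha}$, this says that $x\log x-(1-x)\log(1-x)\ge0$ on $[1/2,1]$. It holds because this function is concave there and vanishes at both endpoints. Hence
$$z'H_2(z/z')\ge(1-\varepsilon/4)\alpha t\ge(1+4.5\varepsilon)\alpha kb .$$

For each $\alpha$ there are at most $2^k(e2^\beta/\alpha)^{\alpha k}\le2^{3k+\alpha\beta k}$ pairs $B,B'$. For large $b$, we have $\beta\le(1+3.5\varepsilon)b$ and $\alpha_0\varepsilon b\ge4$. The probability that step 2 omits at least $\alpha_0k$ members of $A$ is then at most
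$$k(t+1)2^{3k-\alpha_0\varepsilon bk}=o(1).$$

Given $A$, the symbol of the specified true node is uniform on $A$ and independent of the tests that the symbols use. It is therefore dark with probability at most $10\alpha_0+o(1)$. In both cases, the total probability is at most $\eta^2$. ∎

## Appendix B: Tree Search (Proof of Lemma 3)

We analyze the search without its cap, and show that the cap is unlikely to be reached.

*True nodes.* Let $\mathcal F$ consist of the tests used by all symbols, the symbols of all false nodes, and the multiset of symbols of the true nodes. It determines the outcomes and the lit symbols. Given $\mathcal F$, the multiset is assigned to the true nodes in uniformly random order. So, for any set $B$ of symbols determined by $\mathcal F$ and any $j$ distinct true nodes,
$$\Pr\big(\text{all $j$ have symbols in $B$, and at most $\zeta m$ true nodes do}\big)\le\zeta^j.\tag{7}$$

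Let $G_1$ be the event that at most $\eta m$ true nodes are dark. By Lemma 1 and Markov's inequality, $\Pr(G_1^c)\le\eta$. For a run of $n$ true nodes and $u\ge0$, (7) gives
$$\Pr(G_1,\ \text{excess}>u)\le2^n\eta^{\varepsilon n+u}\le2^{-n}\eta^u.\tag{8}$$

A true run is determined by its last node and its length, and $m\le T$. Hence
$$\Pr(G_1,\ \mathcal K\not\subseteq\mathcal L)\le T\eta^{\log T}=(2\eta)^{\log T}\le2\eta .$$

Let $\mathcal K^\circ$ be the set of defectives whose paths satisfy the condition on final runs in step 5. Summing (8) over $n\ge\rho$ with $u=0$ gives
$$\Pr(G_1,\ x\notin\mathcal K^\circ)\le2^{1-\rho}\qquad(x\in\mathcal K).\tag{9}$$
So, outside $G_1^c$ and a further event of probability at most $\eta$, we have $|\mathcal K\setminus\mathcal K^\circ|\le2K2^{-\rho}/\eta$.

*False nodes.* Condition on the tests used by the symbols and on the symbols of the true nodes. The false nodes are then lit independently, each with probability $2^{1-\beta}\le\pi:=2^{-(1+3\varepsilon)b}$. Since $\varepsilon b\ge2$ and $\varepsilon\le1/20$, a run of $n$ false nodes satisfies
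$$\Pr(\text{excess}\le u)\le2^n\pi^{(1-\varepsilon)n-u}\le2^{-(1+\varepsilon)bn}\pi^{-u}.\tag{10}$$

On any path, the true nodes precede the false ones. There are at most $m+K+1\le2T$ roots and true nodes. So at most $2T2^{br}$ stem nodes end a maximal false run of length $r$. By (10), the expected number of surviving false nodes is at most
$$2T\pi^{-\log T}\sum_{r\ge1}2^{-\varepsilon br}\le2T^{2b+1}.$$
With probability at least $1-\eta$, at most $4T^{2b+1}/\eta\le T^{2b+2}$ nodes survive in total. In that case the cap is not exceeded, and $|\mathcal L|\le2^{h+1}T^{2b+2}\le T^{4b}$.

Call a non-defective item an *impostor* if the run of all false nodes on its path has excess at most zero. This run includes the tail, so every item of $\mathcal K'\setminus\mathcal K$ is an impostor.

At most $2T2^{br}2^{h+1}$ non-defectives have exactly $r\ge0$ false stem nodes. We also have $T2^h\le K2^{b\rho}$. By (10), the expected number of impostors among these items is at most $4K\cdot4^{-(r+\rho)}$. Let $Z$ count the false nodes on the paths of impostors, with multiplicity. Then
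$$\mathbb EZ\le4K\sum_{n\ge\rho}n4^{-n}\le8K2^{-\rho}.\tag{11}$$
Thus $|\mathcal K'\setminus\mathcal K|\le Z\le8K2^{-\rho}/\eta$ with probability at least $1-\eta$.

When $\mathcal K\subseteq\mathcal L$, we have $\mathcal K'\cap\mathcal K=\mathcal K^\circ$. This gives the bound on $|\mathcal K'\triangle\mathcal K|$. The failure probabilities add up to at most $6\eta$. ∎

## Appendix C: Exact Recovery (Proof of Lemma 4)

We keep the notation of Appendix B. Since $h=h^*\ge\log K$, the definition of $\rho$ gives
$$T\le2^{b\rho},\qquad2^{-b\rho\ln2}\le1/K .$$
Put $\gamma=1/(2b)$ and $\zeta=8k2^{-\rho}/\eta$.

*1) Each defective has many private tests.* Let $G_2$ be the event that at most a fraction $\varphi=\eta2^{-b\ln2}$ of the symbols are covered. By Lemma 1, $\Pr(G_2^c)\le\eta$.

Fix $x\in\mathcal K$. Call a node of its tail *free* if its symbol uses a test that no true node outside this tail uses. Condition on the tests used by the symbols, and on the symbols of the true nodes outside the tail. If these nodes alone cover more than a fraction $\varphi$ of the symbols, then $G_2$ fails. Otherwise, the tail nodes fail to be free independently, each with probability at most $\varphi$.

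We have $\varphi^{1-2\gamma}\le2\sqrt\eta\,2^{-b\ln2}\le2^{-b\ln2}/4$. Therefore
$$\Pr(G_2,\ x\text{ has fewer than }2\gamma\rho\text{ free nodes})\le2^\rho\varphi^{(1-2\gamma)\rho}\le2^{-\rho}/K .$$
The union bound over $x\in\mathcal K$ costs at most $2^{-\rho}\le\eta$.

*2) Impostors spoil few of these tests.* Call a block *dirty* if it contains the symbol of a false node on the path of an impostor. Condition on the tests used by the symbols, on the symbols of the true nodes, and on which false nodes are lit. This determines the impostors and $Z$. The block of each false node remains uniform, because all blocks have the same number of lit symbols.

By (11) and $Q\ge K$, the expected number of true nodes in dirty blocks is at most $m\,\mathbb EZ/Q\le8m2^{-\rho}$. So this number is at most $\zeta m$ with probability at least $1-\eta$.

The dirty blocks are determined by $\mathcal F$. By (7), the probability that this bound holds while a given defective has at least $\gamma\rho$ tail nodes in dirty blocks is at most $2^\rho\zeta^{\gamma\rho}$.

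*3) Non-defectives meet few unexplained tests.* Call a block *unexplained* if it contains the symbol of a true node that lies on no path of $\mathcal K^\circ$. Every true node lies on the path of some defective. So, by (9), the expected number of such nodes on the event $G_1$ is at most $m2^{1-\rho}\le kQ2^{1-\rho}$. Outside $G_1^c$ and a further event of probability at most $\eta$, at most a fraction $\zeta$ of the blocks are unexplained.

Neither $\mathcal L$ nor the set of unexplained blocks depends on the tail symbols of non-defectives. Condition on everything else, and suppose that the bound on the fraction holds. A non-defective $y\in\mathcal L$ then has at least $\gamma\rho$ tail nodes in unexplained blocks with probability at most $2^\rho\zeta^{\gamma\rho}$.

*4) Conclusion.* Take a union bound over the defectives in part 2 and over a list of at most $T^{4b}$ items in part 3. Its cost is at most
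$$(K+T^{4b})\,2^\rho\zeta^{\gamma\rho}\le2^{1+(4b^2+1)\rho}\big(8k2^{-\rho}/\eta\big)^{\rho/(2b)} .$$
This is at most $\eta$ for all $\rho\ge\rho_0$, once $\rho_0$ is large. Together with Lemma 3, all the required events hold with probability at least $1-11\eta$. Assume that they do.

Each $x\in\mathcal K$ lies in $\mathcal L$ and has at least $\gamma\rho$ free tail nodes in blocks that are not dirty. The path of any other item of $\mathcal K'$ consists of true nodes outside the tail of $x$ and false nodes in dirty blocks. So each of these free nodes uses a positive test containing no item of $\mathcal K'\setminus\{x\}$, and step 6 accepts $x$.

If $y\in\mathcal L\setminus\mathcal K$, then $\mathcal K^\circ\subseteq\mathcal K'\setminus\{y\}$. A positive test containing no item of $\mathcal K^\circ$ lies in an unexplained block. Fewer than $\gamma\rho$ tail nodes of $y$ lie in such blocks, so step 6 rejects $y$. The output is therefore $\mathcal K$. ∎
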